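# Hierarchically Optimal State Abstraction Without Abstracting Exit Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

State abstraction lets a subroutine make the same decisions in many calling contexts. Andre and Russell's theorem on abstraction with hierarchical optimality also needs an abstraction of the reward earned after the subroutine returns, which can require exponentially many classes. We remove this requirement. We assume that the hidden context stays fixed during a call, does not affect local transitions or rewards, and is ignored by some optimal policy. Fix the discount factor, the number of distinct stack frames per subroutine, and the number of choices between primitive actions. We then find an ε-optimal policy in time polynomial in the abstract size and log(1/ε), for any number of exits and any depth of recursion. Under the randomized exponential time hypothesis, the worst-case degree of this polynomial is optimal up to a constant factor. A model-based learning version reaches an exactly hierarchically optimal policy with probability one, provided every abstract choice is tried infinitely often.

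## 1 Introduction

A decision can be simple even when its value is complicated. A cook chops an onion in the same way for a hundred dishes, although what the chopped onion is worth depends on the dish, the menu and the guests. An agent that must tabulate this worth before it can learn to chop loses most of the benefit of having a chopping subroutine.

Hierarchical reinforcement learning faces this difficulty. MAXQ [7] avoids it by optimizing each subroutine apart from its caller, and so gives up *hierarchical optimality*, that is, optimality among all completions of a partial program. Andre and Russell [1] retain hierarchical optimality for programmable hierarchical abstract machines (PHAMs) by writing $Q=Q_r+Q_c+Q_e$. The three terms are the rewards during the current choice, during the rest of the subroutine, and after it returns. Their safety and convergence results (Theorems 3–5 of [1]) assume that the abstraction preserves local dynamics and determines an optimal policy. They also assume *E-equivalence*: states grouped together in the table for $Q_e$ have the same $Q_e$.

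E-equivalence can forbid all compression. Suppose each of $d$ nested subroutines saves a random bit and collects it as a reward when its callee returns. With discount $1/2$, the innermost subroutine has $2^d$ different values of $Q_e$. With recursion there can be infinitely many.

Marthi, Russell and Andre [17] represent $Q_e$ compactly through exit distributions, but a compact representation does not by itself make optimization efficient. The efficient methods we know of rely on further structure. Recursive Q-learning is proved to converge for single-exit or deterministic models [11]. Junges and Spaan [15] assume that optimizing a given local objective is globally optimal. Jonsson et al. [14] treat two levels with given subtask rewards.

Three general methods remain. Expanding the stack is exponential in its depth. Covering the possible exit values [12, 21] is in general exponential in the number of exits. Looking ahead to the discount horizon costs a power of $1/\varepsilon$, which is exponential in the number of digits required.

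This paper removes E-equivalence and avoids all three exponentials, in programs whose hidden variables stay fixed during a call. Let $n$ be the abstract size, and let $k$ and $B$ bound the exits and frames of a subroutine. Let $H$ be the effective horizon and $\lambda\le 2H$ the distance the stack can move within that horizon. If some optimal policy ignores the context, we find an ε-optimal one in time

$$(kH)^{O(\lambda\log B)}\,\mathrm{poly}(n,\log(1/\varepsilon)).$$

Without recursion, we find an exactly optimal one in $(kH)^{O(\lambda\log B)}\mathrm{poly}(n)$ arithmetic operations. The gain over lookahead is therefore at high accuracy. To our knowledge these are the first such bounds that assume only a shared optimal policy.

Our method discards choices one at a time, as in exact methods for flat MDPs [22, 10], and uses potential-based shaping [18]. The new step is to find, among infinitely many contexts, one where a short computation proves that a choice can be discarded. For this we use barycentric spanners [2], which Even-Dar et al. [9] applied to planning with weighted automata. A similar trade between growth rate and polynomial degree occurs in approximating the joint spectral radius [4].

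Section 2 gives the model and Section 3 evaluates abstract policies. Section 4 proves the planning bounds, including a fully polynomial one for finite episodes with a visible clock. Section 5 treats learning. Section 6 shows that, under the randomized exponential time hypothesis, an exponent of order $H\log B$ is necessary.

## 2 Background

A PHAM is a program with subroutine calls and open choice points. Running it in an MDP gives a semi-Markov decision process. We describe this process after abstraction, where it takes the form of a recursive MDP [8]. As in [1], choice points with a single option are inserted so that each step changes the stack by at most one frame.

There are finitely many subroutines. Subroutine $h$ has finite sets $X_h\neq\emptyset$ of *local states*, $E_h$ of *exits* and $F_h$ of *frames*. The root has no exits. A local state holds the features that the abstraction keeps. A frame $f\in F_h$ holds a call site and the variables hidden from the callee. It specifies the callee $h'$ and a return map $\mathrm{ret}_f:E_{h'}\to X_h$. A variable that changes during a call must be kept in the local state.

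A *context* $c$ is a word of frames describing a chain of calls from the root. We assume every subroutine has a context. Contexts form a tree, and the *distance* between two of them is the number of pops and pushes separating them. A *joint state* is a pair $\omega=(c,x)$, where $x$ is any local state of the subroutine called last in $c$. The *root states* are those with empty context.

A choice $a$ from the finite set $A(x)$ either ends the episode or has one of three kinds of outcome:

- a move to $(c,x')$;
- a call $(f,x')$, which leads to $(cf,x')$;
- an exit $e$, which leads from $(c'f,x)$ to $(c',\mathrm{ret}_f(e))$.

The joint law of the outcome, the duration $N$ and the discounted reward of the step depends only on $(x,a)$. This is our form of the structural conditions of [1], namely R-equivalence and conditions 1–3 of SSP-equivalence. The reward lies in $[-1,1]$ and has mean $r(x,a)$. For discount factor $\beta$, put
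$$P(o\mid x,a)=\mathbb E[\beta^N\mathbf 1\{\text{the outcome is }o\}].$$
We read the missing mass of $P$ as a probability of stopping, so that values are expected total rewards.

Let $n$ be the total number of pairs $(x,a)$, exits and frames. Let $k=\max(2,\max_h|E_h|)$ and $B=\max(2,\max_h|F_h|)$. Logarithms are base 2.

**Definition 1 (Horizon and reach).** The *horizon* $H$ and the *reach* $\lambda\le 2H$ are given positive integers such that, from every joint state and under every policy,

1. the expected number of choices before stopping is at most $H$;
2. the probability of ever reaching a context at distance $\lambda$ is at most $1/2$.

If any $L$ consecutive choices take at least one time step, then $H=\lceil L/(1-\beta)\rceil$ works. By Markov's inequality, $\lambda=2H$ always works. The reach can be much smaller when calls and returns are infrequent. The strong Markov property gives, for integers $i\ge0$,

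$$\Pr[\text{more than }2Hi\text{ choices}]\le2^{-i},\qquad \Pr[\text{reaching distance }i\lambda]\le2^{-i}.\tag{1}$$

In particular, the $2H$-fold Bellman operator is a contraction, so the usual optimality theory applies even with infinitely many contexts. We write $V^*$ for the optimal value over all policies, including those that inspect the whole stack. An *abstract policy* $\sigma$ selects $\sigma(x)\in A(x)$ regardless of context.

**Definition 2 (Sufficiency).** The abstraction is *ξ-sufficient* if some abstract policy $\sigma^*$ has $V^{\sigma^*}\ge V^*-\xi$ in every joint state. It is *sufficient* if this holds with $\xi=0$.

Sufficiency is condition 4 of SSP-equivalence. Values, exit values and action gaps may all vary with the context.

**Definition 3 (δ-model).** A *δ-model* consists of rational tables $\tilde r,\tilde P$ with $|\tilde r-r|\le\delta$ and $\|\tilde P-P\|_1\le\delta$ at each pair $(x,a)$.

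Our algorithms know the local states, choices, exits, frames and return maps. Running times omit a polynomial factor in the bit length of the input numbers. Throughout, $M$ is the least power of two with $M\ge32kH$, and
$$\ell=21\lambda\log M .$$
Thus $M\ge64H$ and $M\ge2(k+1)$. By (1), the stack travels distance $i\ell$ with probability at most $M^{-21i}$.

## 3 Value Function Decomposition

Fix an abstract policy $\sigma$. Let $R^\sigma(x)$ be the expected reward until the current invocation exits, and let $\varphi^\sigma(x,e)$ be the probability that it exits through $e$. For any tables $R,\varphi$, define by induction on the context

$$W(c,x)=R(x)+\sum_e\varphi(x,e)\,v_c(e),\qquad v_{cf}(e)=W(c,\mathrm{ret}_f(e)).\tag{2}$$

The tables $R^\sigma,\varphi^\sigma$ give $W=V^\sigma$. This is the decomposition of [17]: the first term is $Q_r+Q_c$ and the sum is $Q_e$. We need an approximate version whose error does not grow with the stack depth. We begin with a standard simulation bound.

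**Lemma 1.** Consider finite-horizon policy evaluation or value iteration for the process, possibly halted on given transitions with given terminal values. Suppose its values at all stages are at most $b$ in absolute value. Run it instead with the kernel of a δ-model and with rewards changed by at most $\eta$. If $H(\eta+2b\delta)\le b$, then every value changes by at most $H(\eta+2b\delta)$.

*Proof.* Induct on the stage $t$. The earlier computed values are at most $2b$ in absolute value, so the errors satisfy $D_t\le\eta+2b\delta+\max_aP_aD_{t-1}$. Unrolling charges $\eta+2b\delta$ for each choice of the true process, and there are at most $H$ choices in expectation. ∎

**Lemma 2.** From a δ-model with $0<\delta\le M^{-7}$, one can compute in time $\mathrm{poly}(n,H,\log(1/\delta))$ tables $R,\varphi$ such that $|W-V^\sigma|\le12H^4\delta$ in every joint state.

*Proof.* Count all choices, including those made in callees. Let $\varphi_t(x,e)$ be the probability that the invocation exits through $e$ at choice $t$. Let $R_t(x)$ be its expected reward in the first $t$ choices. Then $\varphi_0=R_0=0$ and, suppressing $\sigma(x)$,

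$$\varphi_t(x,e)=\mathbf 1_{t=1}P(e|x)+\sum_{x'}P(x'|x)\varphi_{t-1}(x',e)+\sum_{f,x'}P(f,x'|x)\sum_{s<t,\,e'}\varphi_s(x',e')\,\varphi_{t-1-s}(\mathrm{ret}_f(e'),e),$$

$$R_t(x)=r(x)+\sum_{x'}P(x'|x)R_{t-1}(x')+\sum_{f,x'}P(f,x'|x)\Big[R_{t-1}(x')+\sum_{s<t,\,e'}\varphi_s(x',e')\,R_{t-1-s}(\mathrm{ret}_f(e'))\Big].$$

Run these recurrences with $\tilde r,\tilde P$ up to $T=2H\lceil\log(1/\delta)\rceil$. Take $R=R_T$ and $\varphi=\sum_{t\le T}\varphi_t$. If the input has common denominator $q$, stage $t$ has denominator $q^t$, so bit lengths stay polynomial.

By (1), truncation changes $R^\sigma$ by at most $H\delta$ and $\varphi^\sigma(x,\cdot)$ by at most $\delta$ in $\ell_1$. By Lemma 1, model error adds at most $3H^2\delta$ and $2H\delta$ respectively. For the second bound, use zero rewards and all terminal values $\pm1$ on the exits. Both total errors are thus at most $\zeta=4H^2\delta$.

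Let $I(\omega)\le H$ be the expected number of invocations now on the stack that make another choice, counting the current one. It equals 1 at root states and satisfies
$$I(cf,x)=1+\sum_e\varphi^\sigma(x,e)\,I(c,\mathrm{ret}_f(e)).$$
We claim $|W-V^\sigma|\le\zeta(1+2H)I$, which is at most $12H^4\delta\le H$. If the claim holds for shorter contexts, then $|v_c|\le2H$. Subtracting the exact version of (2) from the approximate one and using the recurrence for $I$ proves it for $c$. ∎

Define the *residual* $\Delta(\omega,a)=r(x,a)+P_aW(\omega)-W(\omega)$, and define $\tilde\Delta$ likewise from $\tilde r,\tilde P$. Since $|W|\le2H$, Lemma 2 gives

$$|\Delta|\le5H,\qquad|\tilde\Delta-\Delta|\le3H\delta,\qquad|\tilde\Delta|\le M,\qquad|\Delta(\omega,\sigma(x))|\le M^4\delta.\tag{3}$$

We use two properties of residuals.

**Shaping.** Replacing $r$ by $\Delta$ subtracts $W$ from the value of every policy, because the added terms telescope [18].

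**Linearity.** Put $\bar v_c=(1,v_c)$. By (2), $\bar v_{cf}$ is a linear function of $\bar v_c$, and so is the value of $W$ after each outcome. Hence, for a fixed word $u$ of frames, $\tilde\Delta((cu,x),a)$ is a linear function of $\bar v_c$ as $c$ ranges over the contexts of one subroutine.

## 4 State Abstraction Without E-equivalence

Under sufficiency, a choice that is suboptimal in one context can be discarded in all contexts. A short lookahead detects such a choice only if its residual is not swamped by much larger residuals nearby. We therefore seek a context around which the residuals grow slowly.

We maintain a nonempty set of *live* choices at each local state. Initially all choices are live. Fix a tolerance $0<\tau\le1$, and put
$$\delta=\tau/M^7,\qquad J=1+\lceil\log(1/\tau)\rceil,\qquad \mathrm{lev}(c)=\lfloor|c|/\ell\rfloor.$$

We use the following result of Awerbuch and Kleinberg [2]. From a finite set of vectors of rank $d$, one can select $d$ vectors such that every member of the set is a combination of them with coefficients in $[-2,2]$. The selection takes polynomially many arithmetic operations, and polynomial time for rational input. The selected vectors are called a *spanner*.

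Given $W$, let $K_0$ contain only the empty context. To form $K_{j+1}$, extend the contexts of $K_j$ by $\ell$ frames in all possible ways. Among the extensions belonging to each subroutine, keep those whose vectors $\bar v_c$ form a spanner. Then $|K_j|\le n$. Define

$$\mathcal T=\{cu: c\in K_j,\ j<J,\ |u|<\ell\},$$
$$\mu(c)=\max_{x,\ a\text{ live}}|\tilde\Delta((c,x),a)|,\qquad \rho=\max_{c\in\mathcal T}M^{-\mathrm{lev}(c)}\mu(c).$$

The set $\mathcal T$ has at most $JnB^\ell$ members, but it controls every context.

**Lemma 3.** If a context $c$ has a prefix in $K_j$, then $\mu(c)\le\max(\rho,\tau)\,M^{2\,\mathrm{lev}(c)-j}$.

*Proof.* Let $i=\mathrm{lev}(c)\ge j$. If $i\ge J$, then $\mu(c)\le M\le\tau M^J\le\tau M^{2i-j}$.

Otherwise, induct downward on $j$. For $j=i$ we have $c\in\mathcal T$, and the bound follows from the definition of $\rho$. For $j<i$, write $c=c'u$ with $|c'|=(j+1)\ell$. Then $\bar v_{c'}=\sum_t\theta_t\bar v_{c_t}$, where the $c_t\in K_{j+1}$ belong to the same subroutine as $c'$ and $\sum_t|\theta_t|\le2(k+1)\le M$. By linearity, $\mu(c)\le M\max_t\mu(c_tu)$. Each $c_tu$ has level $i$ and a prefix in $K_{j+1}$, so the induction hypothesis applies. ∎

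Our procedure, PHAM-CE (for *choice elimination*), repeats three steps.

1. Take any abstract policy $\sigma$ that uses live choices. Compute $W$ by Lemma 2, and then $\mathcal T$ and $\rho$. If $\rho\le\tau$, return $\sigma$.

2. Let $c_0\in\mathcal T$ attain $\rho$, and put $\alpha=\mu(c_0)>\tau$. Let $\Omega_s$ be the set of joint states whose context is within distance $s\ell$ of $c_0$. Run $42H\log M$ steps of value iteration on $\Omega_4$, using live choices, rewards $\tilde\Delta$ and kernel $\tilde P$. Start from zero, and keep the value zero outside $\Omega_4$. Call the result $\hat U$.

3. For $\omega=(c,x)\in\Omega_2$ and live $a$, compute
$$\hat Q(\omega,a)=\tilde\Delta(\omega,a)+\tilde P_a\hat U(\omega),\qquad\hat g(\omega,a)=\max_{a'\text{ live}}\hat Q(\omega,a')-\hat Q(\omega,a).$$
Discard one pair $(x,a)$ that has $\hat g(\omega,a)>\alpha/(8H)$ at some such $\omega$. If there is none, return $\sigma$.

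**Lemma 4.** Suppose $\sigma^*$ is as in Definition 2 with $\xi\le\tau/(16H)$, all its choices are live, and $\rho>\tau$. Then step 3 discards a pair, and $\sigma^*$ does not use that pair.

*Proof.* Let $V_L,Q_L$ be the optimal values when only live choices are allowed. Put $g=V_L-Q_L\ge0$ and $U=V_L-W$. By shaping, $U$ is the optimal value for rewards $\Delta$ and live choices. For live $a$,

$$\Delta(\omega,a)=-g(\omega,a)+U(\omega)-P_aU(\omega).\tag{4}$$

*Growth around $c_0$.* Let $j_0=\mathrm{lev}(c_0)$, so that $\alpha=\rho M^{j_0}$. A context within distance $s\ell$ of $c_0$ has level at most $j_0+s$. It also shares with $c_0$ a prefix in $K_j$, where $j=\max(0,j_0-s)$. By Lemma 3 and (3), live choices have $|\Delta|\le2\alpha M^{3s}$ on $\Omega_s$.

Starting in $\Omega_s$, the expected number of choices made outside $\Omega_{s+i}$ is at most $HM^{-21i}$. Therefore

$$|U|\le\sum_{i\ge0}HM^{-21i}\cdot2\alpha M^{3(s+i+1)}\le\alpha M^{3s+4}\quad\text{on }\Omega_s.\tag{5}$$

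*Accuracy of the lookahead.* Let $U'$ be the result of step 2 with the true $\Delta$ and $P$. The same iteration would give $U$ if its initial and boundary values were $U$ instead of zero. From $\Omega_3$, leaving $\Omega_4$ and outlasting the iteration each have probability at most $M^{-21}$, by (1). In either event the run is halted in $\Omega_5$, where $|U|\le\alpha M^{19}$. So $|U'-U|\le2\alpha/M^2$ on $\Omega_3$.

Lemma 1, with $b=5H^2$ and $\eta=3H\delta$, gives $|\hat U-U'|\le13H^3\delta$ and $|\hat U|\le10H^2$. Successors of $\Omega_2$ lie in $\Omega_3$. Hence on $\Omega_2$,
$$|\hat Q-(Q_L-W)|\le(3H+10H^2+13H^3)\delta+2\alpha/M^2\le3\alpha/M^2,$$
and so

$$|\hat g-g|\le6\alpha/M^2\le\alpha/(16H).\tag{6}$$

*Safety.* Since $\sigma^*$ is live, $Q_L(\omega,\sigma^*(x))\ge V^{\sigma^*}(\omega)$. Also $V_L\le V^*$. Thus $g(\omega,\sigma^*(x))\le\xi<\alpha/(16H)$, and by (6) this choice is not discarded.

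*Progress.* Let $G$ be the largest value of $g$ over live choices on $\Omega_2$. From $\omega\in\Omega_1$, unroll (4) along $\sigma$ until the run leaves $\Omega_2$. It leaves with probability at most $M^{-21}$, and then lands in $\Omega_3$. By (3) and (5),
$$|U(\omega)|\le H(G+M^4\delta)+M^{-21}\alpha M^{13}\le HG+2\alpha/M^2.$$
Now apply (4) to the state and choice that attain $\mu(c_0)$. This state and its successors lie in $\Omega_1$, so
$$\alpha\le3H\delta+G+2(HG+2\alpha/M^2)\le3HG+5\alpha/M^2.$$
Hence $G\ge\alpha/(4H)$. By (6), some pair passes the test in step 3. ∎

**Theorem 1 (Safe abstraction without E-equivalence).** Let $0<\tau\le1$, and suppose the abstraction is ξ-sufficient with $\xi\le\tau/(16H)$. Given a $(\tau/M^7)$-model, PHAM-CE runs in time $(kH)^{O(\lambda\log B)}\mathrm{poly}(n,\log(1/\tau))$. It returns an abstract policy $\sigma$ such that, in every joint state,
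$$V^*(c,x)-V^\sigma(c,x)\le9H\tau\,M^{2\lceil|c|/\ell\rceil}.$$
In particular, the loss in root states is at most $9H\tau$.

*Proof.* Each round but the last discards a pair, so there are at most $n$ rounds. A round visits $JnB^{O(\ell)}$ contexts, each of length $O(J\ell)$, and $B^{O(\ell)}=(kH)^{O(\lambda\log B)}$. Equation (2) and value iteration are applied to polynomial depth, so bit lengths stay polynomial. This proves the time bound.

By Lemma 4, $\sigma^*$ stays live and the procedure ends with $\rho\le\tau$. Lemma 3 with $j=0$, together with (3), then gives $|\Delta|\le2\tau M^{2\,\mathrm{lev}(c')}$ for live choices in every context $c'$. Let $s=\lceil|c|/\ell\rceil$. Reaching level $s+i$ from $c$ requires travelling distance at least $i\ell$. By shaping, every policy $\pi$ that uses live choices satisfies

$$|V^\pi(c,x)-W(c,x)|\le\sum_{i\ge0}HM^{-21i}\cdot2\tau M^{2(s+i)}\le4H\tau M^{2s}.\tag{7}$$

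Apply this to $\sigma$ and $\sigma^*$, and add $\xi$. ∎

**Theorem 2.** Suppose the abstraction is sufficient and $r,P$ are given exactly as rationals.

(a) For $0<\varepsilon\le1$, an abstract policy that is ε-optimal in every joint state can be found in time $(kH)^{O(\lambda\log B)}\mathrm{poly}(n,\log(1/\varepsilon))$. So can the optimal values of the root states, to within ε.

(b) If the call graph is acyclic, an exactly hierarchically optimal abstract policy can be found with $(kH)^{O(\lambda\log B)}\mathrm{poly}(n)$ arithmetic operations and comparisons.

*Proof.* (a) Put $D=\lambda\lceil\log(8H/\varepsilon)\rceil$ and
$$\tau=\frac{\varepsilon}{18H}M^{-2\lceil(n+D)/\ell\rceil}.$$
Then $\log(1/\tau)=O(n+\log(M/\varepsilon))$. Theorem 1 bounds the loss by $\varepsilon/2$ on contexts of length at most $n+D$, and (7) gives the root values.

Given a longer context, keep its last $D$ frames and replace the rest by a shortest context of the same subroutine. The result has length at most $n+D$. The two processes agree until those $D$ frames are popped, which has probability at most $\varepsilon/(8H)$. So $V^*$ and $V^\sigma$ each change by at most $\varepsilon/4$.

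(b) Compute $R^\sigma$ and $\varphi^\sigma$ exactly, treating callees before callers. Once its callees' tables are substituted, each subroutine requires solving linear equations for a finite transient Markov chain. Run PHAM-CE with these tables, $\tau=\delta=0$ and $J=n$. No context has level $n$ or more, so the first case of Lemma 3 does not arise. The rest of Lemmas 3 and 4 and the bound (7) hold as written, and the loss is zero. ∎

For finite episodes the dependence on the reach disappears. The next proof combines backward policy search [3] with the basis construction for probabilistic automata [19].

**Theorem 3.** Suppose the abstraction is sufficient and $r,P$ are given exactly as rationals. Suppose also that the local states are ordered so that every possible transition leads to an earlier one, as when they record the number of choices remaining. Then an exactly hierarchically optimal abstract policy can be found in time polynomial in the input length.

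*Proof.* Treat the local states in order. Assume $V^\sigma=V^*$ in all joint states whose local state precedes $x$, with $\sigma$ arbitrary elsewhere. Then $Q^*((c,x),a)=Q^\sigma((c,x),a)$, which is linear in the vector $\bar v_c$ obtained from $W=V^\sigma$. Runs last at most $n$ choices, so the recurrences of Lemma 2 give this function exactly in polynomial time.

Store the empty context. Repeatedly store a one-frame extension of a stored context whenever its vector is independent of those stored for its subroutine. At most $n$ contexts are stored. By linearity and induction on length, their vectors span all the $\bar v_c$ of each subroutine.

Choose $a$ to maximize the sum of $Q^*((c,x),a)$ over the stored contexts of the subroutine of $x$. The difference $Q^*((c,x),\sigma^*(x))-Q^*((c,x),a)$ is nonnegative, and its sum over these contexts is nonpositive. It therefore vanishes on them, and by linearity on all contexts. Set $\sigma(x)=a$ and continue. ∎

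## 5 The PHAM-CE Learning Algorithm

For each pair $(x,a)$, the learner keeps running averages of the reward and of $\beta^N\mathbf 1\{\text{the outcome is }o\}$. It pools experience from all contexts. When a pair has been tried $8^i$ times, the learner saves its current averages, overwriting those saved before. When every pair has been tried $8^i$ times, it rounds the saved values to $O(i+\log(nM))$ bits and runs PHAM-CE with $\tau=2^{-i}$.

Between runs it stores $O(n^3)$ numbers, none indexed by a context. Run $i$ takes time $(kH)^{O(\lambda\log B)}\mathrm{poly}(n,i)$, which grows only polylogarithmically with the amount of experience.

**Theorem 4 (Convergence without E-equivalence).** Suppose every pair $(x,a)$ is tried infinitely often, in whatever contexts.

(a) If the abstraction is sufficient, then with probability one all but finitely many runs return an exactly hierarchically optimal policy.

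(b) Let $0<\varepsilon\le1$, and suppose the abstraction is ξ-sufficient with $\xi\le\varepsilon/(144H^2)$. Run PHAM-CE with $\tau=\varepsilon/(9H)$ on the first $\mathrm{poly}(n,H)\,\varepsilon^{-2}\log(2/p)$ trials of each pair. With probability at least $1-p$, the result is ε-optimal in all root states.

*Proof.* Successive trials of one pair are independent and identically distributed, whatever their contexts. Each pair has at most $n^2$ outcomes. By Hoeffding's inequality, all averages over the first $t$ trials are within $\delta/(2n^2)$ of their means, except with probability
$$4n^3\exp\!\big(-t\delta^2/(8n^4)\big).$$
Rounding such averages to within $\delta/(2n^2)$ gives a δ-model. Taking $\delta=\tau/M^7$ and applying Theorem 1 proves (b).

For (a), take $t=8^i$ and $\delta=2^{-i}/M^7$. The failure probabilities are summable. By the Borel–Cantelli lemma, Theorem 1 almost surely applies to all sufficiently late runs. The loss at each fixed joint state then tends to zero. There are finitely many abstract policies, and each nonoptimal one has positive loss in some joint state. Each nonoptimal policy is therefore returned only finitely often. ∎

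## 6 Lower Bounds

The *randomized exponential time hypothesis* (rETH) states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$. By the isolation theorem of [5] and the sparsification lemma of [13], it implies the following. For some $s_0>0$, no bounded-error algorithm finds, in time $O(2^{s_0m})$, the solution of every $m$-clause 3-CNF that has exactly one solution.

For integers $H,B\ge2$, let $\mathcal P(H,B)$ be the class of programs with a sufficient abstraction, an acyclic call graph, at most $B$ frames per subroutine, unit durations and $\beta=1-1/H$. These programs have horizon $H$, and reach $H$ because $\beta^H\le1/2$. An algorithm *solves* the class if, given the exact model, it returns with probability at least $2/3$ an abstract policy that is $(1/n)$-optimal in the root states. Theorem 2 does this in time $n^{O(H\log B)}$ for fixed $H$ and $B$.

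**Theorem 5.**

(a) Under rETH, there are constants $\kappa,C>0$ such that, whenever $H\log B\ge C$, no algorithm solves $\mathcal P(H,B)$ in time $O(n^{\kappa H\log B})$.

(b) Unless NP = RP, no algorithm solves all the classes $\mathcal P(H,2)$ in time $\mathrm{poly}(n,H)$.

The proof uses a one-pass randomized verifier of the kind studied by Condon [6]. Unique satisfiability was used for hardness of reinforcement learning by Kane et al. [16]. Our addition is a feedback loop that makes the correct next symbol optimal even after an incorrect prefix. This is what makes the abstraction sufficient.

*Proof.* Take a uniquely satisfiable formula with $m$ clauses, repeating literals so that each clause has three occurrences. A string $y\in\{0,1\}^{3m}$ assigns a value to each occurrence. Exactly one string $w$ both satisfies every clause and agrees across the occurrences of each variable.

Put $q=\lfloor\log B\rfloor$. Cut $y$ into $d=\lceil3m/q\rceil$ blocks $y_1,\dots,y_d$ of at most $q$ bits. Let $\gamma=\beta^{2d+3}$, and choose a prime $p$ between $6md/\gamma$ and $12md/\gamma$.

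*The test.* Express agreement by fewer than $3m$ equations $y[i_e]=y[i'_e]$, numbered $e=1,2,\dots$. Draw $t\in\mathbb F_p$ uniformly. Accept if every clause is satisfied and
$$\sum_et^e\,(y[i_e]-y[i'_e])=0\pmod p.$$
The sum is linear in $y$. The test can therefore read the blocks in reverse order while storing only $t$, a partial sum and two bits for the clauses. Its acceptance probability satisfies $\mathrm{acc}(w)=1$. For $y\ne w$, either a clause fails or the polynomial in $t$ is nonzero, so $\mathrm{acc}(y)\le3m/p\le\gamma/(2d)$.

*The program.* A *claim* is a pair $s=(j,u)$, read as "block $j$ equals $u$". The root holds a claim and repeats the following round.

1. The root calls subroutine 1 and passes it $s$.
2. Subroutine $i\le d$ chooses a block $y_i$, pushes it as its frame, and calls subroutine $i+1$ with $s$.
3. Subroutine $d+1$ draws $t$ and $j'\in\{1,\dots,d\}$ uniformly. It exits with a record holding $s$, $j'$, the initial memory of the test, a flag, and a slot initialized to the zero value of block $j'$.
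4. The return map of frame $y_i$ advances the test. If $i=j$, it sets the flag to whether $y_i=u$. If $i=j'$, it stores $y_i$ in the slot. Subroutine $i$ then exits with the updated record.
5. The root receives reward 1 if the test accepted and the flag is set. Its next claim is $(j',y_{j'})$, read from the record.

All other rewards are zero, and only step 2 offers more than one option. A round takes $2d+3$ steps. There are at least $p^2$ and at most $O(d^2B^2p^2)$ records. Since $1/\beta\le2^{2/H}$, we obtain

$$p^2\le n\le B^2\,\mathrm{poly}(m)\,2^{24m/(qH)}.\tag{8}$$

The program can be written down in time $n^{O(1)}$, with an absolute exponent.

*Sufficiency.* Let $\sigma^*$ always choose $w_i$ in subroutine $i$. Its value at claim $(j,u)$ is $\beta^{2d+2}(\mathbf 1\{w_j=u\}+\Gamma)$, where $\Gamma=\gamma/(1-\gamma)$. Writing $y$ for one round from claim $s=(j,u)$ and then following $\sigma^*$ is thus worth $\beta^{2d+2}\Phi_s(y)$, where
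$$\Phi_s(y)=\mathrm{acc}(y)\,\mathbf 1\{y_j=u\}+\frac\gamma d\,\big|\{i:y_i=w_i\}\big|+\gamma\Gamma .$$
Correcting one wrong block of any string raises the second term by $\gamma/d$. It lowers the first term by at most $\gamma/(2d)$, because the string before correction is not $w$. So it raises $\Phi_s$ by at least $\gamma/(2d)$.

After any prefix $y_1,\dots,y_{i-1}$, the $Q^{\sigma^*}$-value of choosing $y_i$ is $\beta^{2d+2-i}\Phi_s(y_1\cdots y_iw_{i+1}\cdots w_d)$. This is largest at $y_i=w_i$. Hence $\sigma^*$ is greedy for its own value in every joint state, and so it is optimal. The program therefore belongs to $\mathcal P(H,B)$.

*Decoding.* A policy that writes $y\ne w$ in the first round loses at least $\gamma^2/(2d)>1/p^2\ge1/n$. Any $(1/n)$-optimal abstract policy therefore reveals $w$.

For (a), use (8) and $\log B\le2q$. For fixed $H$ and $B$, the supposed algorithm finds $w$ in time
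$$\mathrm{poly}(m)\big(2^{48\kappa m}+2^{O(m/(qH))}\big).$$
This contradicts rETH when $\kappa<s_0/48$ and $C$ is large enough.

For (b), take $B=2$ and $H=m+1$. Then $n=\mathrm{poly}(m)$, so uniquely satisfiable 3-CNFs can be solved in randomized polynomial time. By the Valiant–Vazirani theorem [20], this implies NP = RP. ∎

Sufficiency cannot be dropped from Theorem 2(a) unless P = NP. Apply the construction to an arbitrary formula with $H=B=2$ and $6m\le p\le12m$. Ignore the flag and end the episode after one round. The program has polynomial size. Its optimal value at a claim is $\beta^{2d+2}$ if the formula is satisfiable, and at most half of that otherwise. Computing $O(m)$ bits of this value is therefore NP-hard.

## 7 Conclusions and Future Work

In programs whose hidden context is fixed during a call and does not affect local dynamics, a shared optimal policy is enough for hierarchically optimal planning and learning. Exit values need not be abstracted or tabulated. For unit durations and fixed $H=1/(1-\beta)$ and $B$, planning takes time $n^{O(H\log B)}\mathrm{poly}(\log(1/\varepsilon))$. Under rETH the order of this exponent cannot be improved.

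The constants in our exponents are large, and we make no claim of practical speed or optimal sample complexity. Our learner estimates the local model, whereas that of [1] is model-free, and a model-free method with the same guarantees would be of interest. Like [1], we assume that the abstraction is sufficient and do not verify it. It also remains open whether the bounds extend to hidden variables that keep evolving during a call.
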